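# DISTRIBUTION-FREE RATES FOR THE SYMMETRIC COMPONENT OF A TWO-COMPONENT MIXTURE

Claude

*Autonomous unpublished manuscript*

Consider a sample from a mixture of two translates of an unknown symmetric distribution, with unknown locations and an unknown weight bounded away from $1/2$. We show that the symmetric distribution function can be estimated in supremum norm at rate $n^{-1/10}$, uniformly over all symmetric laws and all locations. No estimator does better, even for separated locations and smooth densities, as long as the spread of the density is unrestricted. The rate comes from a stability inequality with optimal exponent $1/5$. On a Hölder ball of order $\beta$, the minimax rate for the density is $n^{-\beta/(10\beta+10)}$. When the weight is known, its arithmetic matters: the minimax risk for the distribution function has exact order $n^{-1/6}$ if the weight is an irreducible fraction with even denominator, and smaller order if it is irrational.

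**1. Introduction.** Let $\mathcal F$ be the set of cumulative distribution functions (c.d.f.) of laws symmetric about zero, atoms being allowed. We study the model

$$G(x)=\lambda F(x-\mu_1)+(1-\lambda)F(x-\mu_2),\qquad x\in\mathbb R,\tag{1}$$

in which $F\in\mathcal F$ and $\theta=(\lambda,\mu_1,\mu_2)$ are unknown. Its identifiability for $0<\lambda<1/2$ and $\mu_1\ne\mu_2$ was established independently by Bordes, Mottelet and Vandekerkhove [2] and by Hunter, Wang and Hettmansperger [8].

Assuming $\lambda\le 1/2-d$ for some $d>0$, Theorem 3.4 of [2] gives two rates for $F$ in supremum norm. The rate is $n^{-1/2}$ if the locations are known and $F$ is strictly increasing and Lipschitz (condition C1 there). It is $n^{-1/4+\alpha}$, for every $\alpha>0$, if the locations are unknown and $F$ also has a continuous integrable second derivative (condition C2). Asymptotically normal estimators of $\theta$ were obtained in [8] and by Butucea and Vandekerkhove [3]. Balabdaoui and Doss [1] reached the $L^1$ rate $n^{-2/5}$ for a log-concave density. All these rates concern a fixed $F$. A uniform statement made in [3] is discussed in Section 3.3.

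In mixture models, pointwise and uniform rates can be far apart. For two components from a known smooth family, Heinrich and Kahn [7], correcting Chen [4], showed that the minimax rate for the mixing distribution is $n^{-1/6}$, although the pointwise rate is $n^{-1/2}$. In model (1) it is not evident that any uniform rate exists. The parameter $\theta$ cannot be estimated uniformly over $\mathcal F$, and an arbitrarily small error in a location may displace an atom.

We prove that a uniform rate for $F$ exists and equals $n^{-1/10}$. The upper bound requires only $\lambda\le1/2-d$. The lower bound holds under C1 and C2 with fixed constants, on any parameter set with nonempty interior. Thus the first rate of [2] can be made uniform, but the second cannot, whatever the estimator. As in [7], we use a minimum distance estimator and match moments. Two further ingredients are needed: a periodic modulation in the lower bound, and an interpolation inequality for positive measures in the upper bound.

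Section 2 states the stability inequality and its converse. Section 3 derives the statistical consequences. Section 4 gives an explicit least favorable pair of Euclidean parameters, and Section 5 contains the proofs.

**2. Stability.** As in [2], put $\tau_\mu H=H(\cdot-\mu)$ and $A_\theta=\lambda\tau_{\mu_1}+(1-\lambda)\tau_{\mu_2}$, so that $G=A_\theta F$. For $0<d<1/2$, let
$$\Theta_d=[0,1/2-d]\times\mathbb R^2 .$$
This set allows $\lambda=0$ and $\mu_1=\mu_2$. Primes always refer to a second parameter value, and derivatives are written $f^{(j)}$.

THEOREM 2.1. *There is an absolute constant $C$ such that, for all $d\in(0,1/2)$, all $\theta,\theta'\in\Theta_d$ and all $F,F'\in\mathcal F$,*
$$\|F-F'\|_\infty^{\gamma}\le \frac Cd\,\|A_\theta F-A_{\theta'}F'\|_\infty\tag{2}$$
*with $\gamma=5$. One may take $\gamma=3$ if $\lambda=\lambda'$, and $\gamma=1$ if $(\mu_1,\mu_2)=(\mu_1',\mu_2')$.*

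The factor $1/d$ is of the right order. Indeed, let $F$ be the point mass at $0$, let $F'$ be uniform on $\{-1,1\}$, and take $\theta=(1/2-d,1,-1)$ and $\theta'=(0,0,0)$. The two norms in (2) are then $1/2$ and $d$.

The exponent $5$ is optimal even for regular c.d.f.'s. For $L>0$, let $\mathcal F_L$ consist of those $F\in\mathcal F$ having a positive, continuously differentiable density $f$ with
$$\|f\|_\infty+\|f^{(1)}\|_\infty+\|f^{(1)}\|_1\le L .$$
Every member of $\mathcal F_L$ satisfies C1 and C2.

THEOREM 2.2. *Let $L>0$ and assume one of the following:*

(a) *$\Theta\subset\Theta_d$ has nonempty interior, and $\gamma=5$;*

(b) *$\Theta=\{\lambda\}\times\mathcal X$, where $\mathcal X\subset\mathbb R^2$ has nonempty interior and $\lambda\in(0,1/2)$ is an irreducible fraction with even denominator, and $\gamma=3$.*

*Then there exist $\theta,\theta'\in\Theta$, constants $c,C>0$ and, for all large $W$, c.d.f.'s $F_W,F_W'\in\mathcal F_L$ with densities $f_W,f'_W$ such that*
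$$\|F_W-F'_W\|_\infty\ge c/W,\qquad |f_W(0)-f'_W(0)|\ge c/W,$$
*whereas*
$$|A_\theta f_W-A_{\theta'}f'_W|\le CW^{-\gamma}A_{\theta'}f'_W\quad\text{on }\mathbb R.\tag{3}$$
*Moreover, $f_W$, $f'_W$ and each of their derivatives tend to $0$ in $L^2(\mathbb R)$.*

The laws $F_W$ and $F'_W$ have spread of order $W$. The theorem says nothing about tight classes or unimodal densities.

**3. Estimation and minimax results.** Let $X_1,\dots,X_n$ be independent with c.d.f. $G=A_\theta F$, and let $\hat G_n$ be their empirical c.d.f.

3.1. *A minimum distance estimator.* Let $\mathcal D_n\subset\mathcal F$ consist of the c.d.f.'s of the laws $(2n)^{-1}\sum_{i\le n}(\delta_{y_i}+\delta_{-y_i})$, $y\in\mathbb R^n$. Choose $(\hat\theta_n,\hat F_n)$ to minimize
$$\|A_{\theta'}F'-\hat G_n\|_\infty$$
over $\Theta_d\times\mathcal D_n$, up to an error $1/n$. The criterion is semialgebraic in $\theta'$, $y$ and the data, so a Borel choice exists ([13], Chapter 6).

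THEOREM 3.1. (i) *There is an absolute constant $c>0$ such that, for all $(\theta,F)\in\Theta_d\times\mathcal F$, $n\ge1$ and $t>0$,*
$$P(\|\hat F_n-F\|_\infty>t)\le2\exp(-c\,nd^2t^{10}).$$
*If $\lambda$ (resp. the pair of locations) is known and held fixed in the minimization, $t^{10}$ may be replaced by $t^6$ (resp. $t^2$).*

(ii) *Fix $(\theta,F)\in\Theta_d\times\mathcal F$ with $\lambda>0$ and $\mu_1\neq\mu_2$. Then $\hat\theta_n-\theta=O_P(n^{-1/2})$. If $F$ is Lipschitz, then also $\|\hat F_n-F\|_\infty=O_P(n^{-1/2})$.*

Root-$n$ estimation of $\theta$ is known from [3, 8]. Part (ii) shows that the uniform guarantee costs nothing in the pointwise rate.

3.2. *The minimax rate for $F$.* We allow a proportion $\alpha$ of outliers and define
$$\mathcal R_{n,\alpha}(\Theta,\mathcal G)=\inf_{\tilde F_n}\ \sup_{\theta\in\Theta,\;F\in\mathcal G,\;G^*}E\|\tilde F_n-F\|_\infty .$$
Here the sample is drawn from $(1-\alpha)A_\theta F+\alpha G^*$, and $G^*$ is an arbitrary c.d.f. Model (1) corresponds to $\alpha=0$.

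THEOREM 3.2. *Let $\Theta\subset\Theta_d$ have nonempty interior, and let $\mathcal F_L\subset\mathcal G\subset\mathcal F$ for some $L>0$. Then, for $n\geq1$ and $0\le\alpha\le1/2$,*
$$\mathcal R_{n,\alpha}(\Theta,\mathcal G)\asymp n^{-1/10}+\alpha^{1/5},$$
*with constants depending only on $\Theta$, $d$ and $L$. The estimator $\hat F_n$ attains this rate.*

3.3. *The minimax rate for the density.* For $\beta>0$ and $l=\lceil\beta\rceil-1$, let $\Sigma(\beta,L)$ be the set of even probability densities satisfying $|f^{(l)}(x)-f^{(l)}(y)|\le L|x-y|^{\beta-l}$ for all $x,y$.

THEOREM 3.3. *Let $\Theta\subset\Theta_d$ have nonempty interior, and let $\beta,L>0$. For each of the losses $\|\tilde f_n-f\|_\infty$ and $|\tilde f_n(0)-f(0)|$, the minimax risk over $\Theta\times\Sigma(\beta,L)$ has exact order $n^{-\beta/(10\beta+10)}$.*

Theorem 4 of [3], in its arXiv version, states that the mean squared error at a given point is $O(n^{-(2\beta-1)/(2\beta)})$, uniformly over a Sobolev ball of order $\beta$ and a compact $\Theta$. The densities of Theorem 2.2 eventually belong to every such ball. By the two-point argument of Section 5.4, every estimator of $f(0)$ has maximal mean squared error at least $cn^{-1/5}$ there, provided $\Theta$ has nonempty interior. The stated uniformity in $f$ therefore fails for $\beta>5/8$. This does not affect the conclusions of [3] for a fixed density.

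3.4. *Discussion of the case of a known weight.* Put $r_n(\lambda)=\mathcal R_{n,0}(\{\lambda\}\times\mathbb R^2,\mathcal F)$. The next result shows that some arithmetic condition is needed in Theorem 2.2(b).

THEOREM 3.4. *Let $0<\lambda<1/2$.*

(i) *We always have $r_n(\lambda)=O(n^{-1/6})$.*

(ii) *If $\lambda$ is an irreducible fraction with even denominator, then $r_n(\lambda)\asymp n^{-1/6}$.*

(iii) *If $\lambda$ is irrational, then $r_n(\lambda)=o(n^{-1/6})$.*

Johnstone and Raimondo [9] found an arithmetic effect in boxcar deconvolution, where the relevant number is a length. Here all lengths are free and the relevant number is a probability. We do not determine the exact rate for irrational weights or for odd denominators.

**4. A numerical example.** Take
$$\theta=(7/24,\;2,\;0),\qquad\theta'=(1/36,\;7/2,\;1/2),$$
and let $Y$ and $Y'$ be independent with the corresponding two-point mixing laws. The difference $Z=Y-Y'$ has the following distribution.

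| $z$ | $-7/2$ | $-3/2$ | $-1/2$ | $3/2$ |
|---|---|---|---|---|
| $864\,P(Z=z)$ | 17 | 7 | 595 | 245 |

One checks that $EZ=EZ^3=0$. This allows two even, slowly varying densities of width $W$ to produce mixtures at distance $O(W^{-5})$. Their c.d.f.'s, however, differ only by $O(W^{-2})$.

Now multiply the first density by $1+\frac12\cos2\pi x$ and the second by $1-\frac12\cos2\pi x$, and renormalize. Since $Y\in\mathbb Z$ and $Y'\in\mathbb Z+1/2$, both mixtures are multiplied by the same function, so they remain as close as before. The two component c.d.f.'s now differ by a quantity of order $W^{-1}$. Section 5.3 carries out this construction inside an arbitrary open set of parameters.

**5. Proofs.**

5.1. *Notation and preliminary results.* We write $\|\cdot\|$ for the supremum norm. In Sections 5.1 and 5.2, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute unless stated otherwise.

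For a c.d.f. $H$ and a bounded random variable $Z$, put
$$Q_H(h)=\sup_x\{H(x+|h|)-H(x)\},\qquad I_t(x)=H(x+t)-H(x-t),\qquad R_ZH=E\,I_Z .$$
The function $Q_H$ is subadditive and nondecreasing in $|h|$. Let $\sigma_t$ be $\operatorname{sgn}(t)$ times Lebesgue measure on $[-|t|,|t|]$. Then $I_t$ is a density of $\sigma_t*dH$. For a weight $p\in[0,1/2)$ we write
$$q=1-p,\qquad v=pq,\qquad w=q-p,$$
and likewise with primes. Note that $w^2+4v=1$.

Let $r\in\{1,2\}$. Put $\mathcal L=\partial^2$ if $r=1$, and $\mathcal L=\partial_1^2+\partial_2^2/12$ if $r=2$. Let $\mathcal B_h$ be the space of bounded continuous functions on $\mathbb R^r$ whose Fourier transform is supported in the ball of radius $2/h$. By Bernstein's inequality, a derivative of order $j$ of $u\in\mathcal B_h$ is bounded by $(2/h)^j\|u\|$. For a signed measure $\nu$ on $\mathbb R^r$, put
$$N_\nu(h)=\sup_z|\nu|(z+(0,h]^r).$$

The first lemma is an inequality of Landau–Kolmogorov type, proved by a dyadic decomposition. Positivity of $\nu$ lets us ignore high frequencies and step over the zeros of the Fourier transform of $s$.

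LEMMA 5.1. *Let $s$ be a finite signed measure on $\mathbb R^r$ with compact support. Let $k\in\{0,1,2\}$, let $c_0,\dots,c_k$ be real and not all zero, and put $M(h)=\max_j|c_j|h^{-2j}$. Assume that*
$$\Big\|s*u-\sum_{j=0}^kc_j\mathcal L^ju\Big\|\le Kh^{-2}M(h)\|u\|\qquad(h\ge1,\ u\in\mathcal B_h).\tag{4}$$
*Then, for every nonnegative measure $\nu$ with $N_\nu(1)<\infty$ and every $T\ge1$,*
$$N_\nu(1)\le C_K\Big\{T^{-r}N_\nu(T)+T^{2k}\frac{N_{s*\nu}(1)}{M(1)}\Big\},$$
*where $C_K$ depends only on $K$.*

PROOF. Fix a Schwartz function $\varphi$ whose Fourier transform is $1$ on the unit ball and $0$ outside the ball of radius $2$. Put $\varphi_h=h^{-r}\varphi(\cdot/h)$ and $V(h)=\|\varphi_h*\nu\|$. We have
$$V(h)\asymp h^{-r}N_\nu(h).$$
The upper bound follows from the decay of $\varphi$. For the lower bound, take a Schwartz function $\psi\ge0$ with spectrum in the unit ball and $\psi\ge1$ on $[-1,1]^r$. Since $\nu\geq0$,
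$$h^{-r}N_\nu(h)\le\|\psi_h*\nu\|=\|\psi_h*\varphi_h*\nu\|\le\|\psi\|_1V(h).$$
In particular,
$$V(h)\lesssim V(2h).\tag{5}$$

The function $u_h=(\varphi_h-\varphi_{2h})*\nu$ has spectrum in the annulus with radii $1/(2h)$ and $2/h$. The symbol of $\mathcal L$ is homogeneous and does not vanish there, so $\|\mathcal L^ju_h\|\asymp h^{-2j}\|u_h\|$.

Call $h\in\{1,2,4,\dots\}$ *good* if $h\ge\Lambda$ and one of the numbers $|c_j|h^{-2j}$ is at least $\Lambda$ times each of the others. Take $\Lambda$ large in terms of $K$. For good $h$, (4) gives
$$M(h)\|u_h\|\lesssim\|s*u_h\|=\|(\varphi_h-\varphi_{2h})*(s*\nu)\|\lesssim N_{s*\nu}(1).$$
As $M(h)\ge h^{-2k}M(1)$, it follows that
$$V(h)\le V(2h)+Ch^{2k}N_{s*\nu}(1)/M(1).\tag{6}$$
The ratio of two nonzero numbers $|c_j|h^{-2j}$ is monotone in $h$ and changes by a factor of at least $4$ when $h$ doubles. Hence the number of scales that are not good is bounded in terms of $\Lambda$ alone. Iterate from $h=1$ to the largest power of $2$ not exceeding $T$, using (6) at good scales and (5) at the others. □

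The second lemma controls concentration at a scale that may be much smaller than the distance between the components.

LEMMA 5.2. *Let $H$ be a c.d.f., $Q=Q_H$, $0\le\eta\le1$ and $m\in\mathbb R$. Let $\xi,\xi'$ be independent Bernoulli variables with the same parameter $p<1/2$. If $Z=m+\eta\xi$ or $Z=m+\xi-(1-\eta)\xi'$, then*
$$pw\,Q(\eta)^3\lesssim\|R_ZH\|\,Q(1)^2+pw\,\eta^3Q(1)^3.\tag{7}$$
*In the second case we also have, for all $T\geq 1$,*
$$pw\,Q(\eta)\lesssim pw\,(T^{-2}+\eta/T)+T^2\|R_ZH\|.\tag{8}$$

PROOF. We may assume $p,\eta>0$. In the first case $R_ZH=qI_m+pI_{m+\eta}$. In the second case, put $\ell=1-\eta/2$. Regrouping terms gives
$$R_ZH=q^2I_m+p^2I_{m+\eta}+pq\,(\tau_\ell+\tau_{-\ell})I_{m+\eta/2}.\tag{9}$$
If $|m|\ge\eta$, all terms have the same sign in both cases. Then $Q(\eta)\le4\|R_ZH\|$, and the conclusions follow. So let $t=m/\eta\in(-1,1)$.

For $l\in\mathbb Z$, let $\nu_l$ be the measure with c.d.f. $y\mapsto H(l\ell+\eta y)$. In the first case take $r=1$, $\nu=\nu_0$ and $s_t=q\sigma_t+p\sigma_{t+1}$. In the second case take $r=2$, $\nu=\sum_l\delta_l\otimes\nu_l$ and
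$$s_t=\delta_0\otimes(q^2\sigma_t+p^2\sigma_{t+1})+pq\,(\delta_1+\delta_{-1})\otimes\sigma_{t+1/2}.$$
On the line with index $l$ (only $l=0$ when $r=1$), the measure $s_t*\nu$ has density $R_ZH(l\ell+\eta y)$. Thus
$$N_{s_t*\nu}(1)\le\|R_ZH\|,\qquad N_\nu(1)=Q(\eta).$$

We check (4) with $k=1$. Since $\sigma_t$ increases with $t$, the even measure $s_t-s_{-p}$ has constant sign. Its mass is $c_0=2(t+p)$. In both cases, $s_{-p}$ is even in each coordinate, has mass zero and has total variation $4pw$. Its second moment is $2pqw/3$ when $r=1$. When $r=2$, its second moments in the two coordinates are
$$2pqw\qquad\text{and}\qquad\tfrac23pqw\,(pq+w^2/4)=pqw/6.$$
Put $c_1=pqw/3$ if $r=1$, and $c_1=pqw$ if $r=2$. Taylor's formula and Bernstein's inequality give, for $u\in\mathcal B_h$,
$$\|s_t*u-c_0u-c_1\mathcal Lu\|\lesssim(|c_0|h^{-2}+pw\,h^{-4})\|u\|.$$
This is (4) with an absolute $K$. Lemma 5.1 yields
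$$Q(\eta)\lesssim T^{-r}N_\nu(T)+T^2\|R_ZH\|/(pw).$$

In both cases $T^{-r}N_\nu(T)\le2Q(T\eta)/T\le2(\eta+1/T)Q(1)$. Take $T=CQ(1)/Q(\eta)$, with $C$ large enough to absorb the term $Q(1)/T$. This proves (7).

When $r=2$, intervals of length $T\eta$ spaced $\ell\ge1/2$ apart cover each point at most $1+2T\eta$ times. Hence $N_\nu(T)\le1+2T\eta$, which proves (8). □

LEMMA 5.3. *Let $Z=m+\xi-b\xi'$, where $|m|\le4$, $|b|\le1$, and $\xi,\xi'$ are independent Bernoulli variables with parameters $p,p'<1/2$. Let $k=2$, or let $k=1$ and $p=p'$. Put $\Gamma=\max_{0\le j\le k}|EZ^{2j+1}|$. Then at least one of the following holds:*

(A) $pw+p'w'|b|^3\lesssim\Gamma$;

(B) $b\ge1/2$ *and* $|p-p'|+pw(1-b)\lesssim\Gamma$.

*Moreover, $|EZ^{2j+1}|\le C^{j+1}\Gamma$ for all $j\ge0$, with $C$ absolute.*

PROOF. Let $\kappa_j$ denote the cumulants of $Z$. When an odd moment is expressed through cumulants, or conversely, each monomial contains a factor of odd order. As $|Z|\le6$, this gives $\Gamma\asymp\max_{j\le k}|\kappa_{2j+1}|$. The cumulants of $\xi$ of orders $3$, $5$ and $7$ are
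$$vw,\qquad vw(w^2-8v),\qquad vw(1-60v+360v^2).\tag{10}$$
If $p=p'$, then $\kappa_3=vw(1-b^3)$. This gives (A) for $b<1/2$ and (B) otherwise.

Now let $k=2$, put $\Gamma_0=\max(|\kappa_3|,|\kappa_5|)$, and fix a small absolute $c>0$. If $\Gamma_0\ge cvw$, then (A) follows from $\kappa_3=vw-v'w'b^3$. Otherwise put
$$\rho=\Gamma_0/(vw)<c,\qquad x=w'b/w,\qquad y=v'b^2/v .$$
We have
$$\kappa_3=vw(1-xy),\qquad\kappa_5=vw\{w^2-8v-xy(x^2w^2-8yv)\},$$
and $|x^2w^2-8yv|\le2$. Therefore $x,y>0$ and
$$|1-xy|\le\rho,\qquad|w^2(1-x^2)+8v(y-1)|\le3\rho.\tag{11}$$

If $(x-1)(y-1)\geq0$, the first inequality gives $|x-1|,|y-1|\le\rho$. If not, the two terms in the second inequality have the same sign, so each is at most $3\rho$ in modulus. Since $w^2\ge1/2$ or $v\ge1/8$, one of $x,y$ is $1+O(\rho)$. By the first inequality in (11), so is the other.

It follows that $b>0$ and $b^2=x^2w^2+4yv=1+O(\rho)$. Hence $w'=w(1+O(\rho))$ and $v'=v(1+O(\rho))$. If $p\ge1/4$, then $|p-p'|=|w-w'|/2\lesssim vw\rho$. If $p<1/4$, then $|p-p'|\le4|v-v'|\lesssim vw\rho$. This proves (B).

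By (10), $|\kappa_5|+|\kappa_7|$ is at most a constant times the left side of the inequality in (A), and also of that in (B). So $|EZ^{2j+1}|\lesssim\Gamma$ for $j\le3$. Finally, if $z_1,\dots,z_4$ are the values of $Z$, the sequence $(EZ^{2j+1})_j$ satisfies the linear recurrence with characteristic polynomial $\prod_i(X-z_i^2)$. Its coefficients are bounded, and the last assertion follows. □

5.2. *Proof of Theorem* 2.1. Put $\varepsilon=\|A_\theta F-A_{\theta'}F'\|$ and $D=\|F-F'\|$. Since $D\le1$, we may assume $\varepsilon\le d$. Write
$$p=\lambda,\quad p'=\lambda',\quad a=\mu_1-\mu_2,\quad b=\mu_1'-\mu_2',\quad m=\mu_2-\mu_2'.$$
Let $Y,Y'$ be independent with the two mixing laws, so that $Z=Y-Y'=m+a\xi-b\xi'$. Put $H=(F+F')/2$ and $Q=Q_H$. Note that $Q_F,Q_{F'}\le2Q$ and $w,w'\ge2d$.

*Step* 1: *reductions.* We begin with a quantitative form of the elimination behind equation (35) of [2] and Theorem 1 of [8]. Let $\check A_\theta$ be $A_\theta$ with both locations negated. By symmetry, $\|\check A_\theta F-\check A_{\theta'}F'\|=\varepsilon$. Since $R_Z=\check A_\theta A_{\theta'}-A_\theta\check A_{\theta'}$,
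$$R_ZF=A_{\theta'}(\check A_\theta F-\check A_{\theta'}F')-\check A_{\theta'}(A_\theta F-A_{\theta'}F').\tag{12}$$
The same identity holds for $R_ZF'$, with $\theta$ in the two outer operators. Thus
$$\|R_ZF\|,\ \|R_ZF'\|,\ \|R_ZH\|\le2\varepsilon.\tag{13}$$

If the locations coincide, then $R_Z=(p-p')(\tau_{-a}-\tau_a)$, so $|p-p'|Q_{F'}(a)\le2\varepsilon$ and $\|A_\theta(F-F')\|\le3\varepsilon$. The bound $\|A_\theta^{-1}\|\le1/(1-2\lambda)$, which is (21) in [2], settles the case $\gamma=1$.

In general we may exchange the two parameters so that $|b|\le|a|$, and translate all four locations so that $\mu_2'=0$. Then
$$D\le\varepsilon+2\{Q(m)+Q(a)+Q(b)\}.$$
If $|m|\ge4|a|$, then $Z$ has constant sign and $|Z|\ge|m|/2$. In that case (13) gives $Q(m)\le2\varepsilon$, so $D\le13\varepsilon$ and we are done. Otherwise, after a dilation and possibly a reflection,
$$a=1,\qquad|b|\le1,\qquad|m|<4,\qquad D\lesssim\varepsilon+Q(1).\tag{14}$$
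Let $k$ and $\Gamma$ be as in Lemma 5.3.

*Step* 2: *concentration at unit scale.* We claim that
$$\Gamma\,Q(1)^{2k+1}\lesssim\varepsilon.\tag{15}$$
Assume $\Gamma>0$ and take $s=E\sigma_Z$. For $u\in\mathcal B_h$,
$$s*u=\sum_{j\ge0}c_ju^{(2j)},\qquad c_j=\frac{2EZ^{2j+1}}{(2j+1)!}.$$
By Lemma 5.3, the terms with $j>k$ sum to $O(\Gamma h^{-2k-2}\|u\|)$. Hence (4) holds with an absolute $K$ and $M(1)\asymp\Gamma$. Lemma 5.1 with $\nu=dH$ gives $Q(1)\lesssim1/T+T^{2k}\varepsilon/\Gamma$. Taking $T=C/Q(1)$ with $C$ large proves (15).

*Step* 3: *removing the shift $m$.* Put $B=q\tau_0+p\tau_1$ and $B'=q'\tau_0+p'\tau_b$. First,
$$D\le2\varepsilon+2\|(B-B')F'\|\qquad\text{if }p\le1/4.\tag{16}$$
Indeed, $\|B(\tau_mF-F')\|\le\varepsilon+\|(B-B')F'\|$ and $\|B^{-1}\|\le2$, so the right side of (16) bounds $\|\tau_mF-F'\|$. By symmetry it also bounds $\|\tau_{-m}F-F'\|$. Since $F$ lies between $\tau_mF$ and $\tau_{-m}F$, (16) follows.

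Second,
$$D\lesssim\varepsilon/d+pQ(\eta)\qquad\text{if }p=p'\text{ and }\eta=1-b\le1.\tag{17}$$
For $p\le1/4$ this follows from (16). For $p>1/4$ we use the finite inversion of [8], equation (12), in operator form.

Let $\bar m=m+\eta/2$ be the difference between the midpoints of the two pairs of locations. By (9), $R_{Z-\bar m}H=-wI_{\eta/2}$. By monotonicity of $H$,
$$|R_ZH(x)-R_{Z-\bar m}H(x)|\ge q^2|H(x+m)-H(x+m-\bar m)|.$$
Hence $Q(\bar m)\lesssim\varepsilon+wQ(\eta)$. Put
$$U_b=\tfrac12(\tau_{-b/2}+\tau_{b/2}),\qquad V_b=\tfrac12(\tau_{-b/2}-\tau_{b/2}).$$
Up to a common translation, $A_\theta=\tau_{\bar m}(U_1+wV_1)$ and $A_{\theta'}=U_b+wV_b$. Removing $\tau_{\bar m}$ and reflecting, we obtain for both signs
$$\|(U_1\pm wV_1)F-(U_b\pm wV_b)F'\|\lesssim\varepsilon+wQ(\eta).$$
Add and subtract these two relations, then replace $b$ by $1$. This gives
$$\|U_1(F-F')\|+\|V_1(F-F')\|\lesssim\varepsilon/w+Q(\eta).$$
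Since $U_1^2-V_1^2$ is the identity, (17) follows.

*Step* 4: *conclusion.* We show that
$$dD^3\lesssim\varepsilon+\Gamma Q(1)^3.\tag{18}$$
Fix a small absolute $c>0$. If $\Gamma\ge cd$, (18) follows from (14). Assume $\Gamma<cd$.

*Case* (A). Here $pw\lesssim cd\le cw$, so $p\le1/4$, and therefore $p\lesssim\Gamma$. By (16),
$$D\lesssim\varepsilon+pQ(1)+p'Q(b).$$
Removing $\xi$ from $Z$ gives $\|R_{m-b\xi'}H\|\le2\varepsilon+2pQ(1)$. Apply the first case of Lemma 5.2 to $\pm(m-b\xi')$, with $\eta=|b|$. Together with (A), it yields
$$p'w'Q(b)^3\lesssim\varepsilon+\Gamma Q(1)^3.\tag{19}$$
As $d\le w'$, (18) follows.

*Case* (B). Replace the weight $p'$ in $\theta'$ by $p$. The distance between the two mixtures becomes
$$\varepsilon_1\le\varepsilon+2|p-p'|Q(1)\lesssim\varepsilon+\Gamma Q(1).$$
Apply (13), (17) and the second case of Lemma 5.2 to the new pair, with $\eta=1-b$. We get
$$D\lesssim\varepsilon_1/d+pQ(\eta),\qquad pwQ(\eta)^3\lesssim\varepsilon+\Gamma Q(1)^3.$$
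Since $\varepsilon\le d$ and $\Gamma\le d$, we also have $d(\varepsilon_1/d)^3\lesssim\varepsilon+\Gamma Q(1)^3$. This proves (18).

If $p=p'$, then (18) and (15) with $k=1$ give $dD^3\lesssim\varepsilon$. In general, (14), (18) and (15) with $k=2$ give
$$dD^5\lesssim\{\varepsilon+\Gamma Q(1)^3\}\{\varepsilon+Q(1)\}^2\lesssim\varepsilon+\Gamma Q(1)^5\lesssim\varepsilon.\qquad\square$$

5.3. *Proof of Theorem* 2.2. We keep the notation $a,b,m,Z$, without the normalization (14).

*Step* 1: *the Euclidean parameters.* We find $\theta,\theta'\in\Theta$ and $h>0$ such that
$$a,b\in h\mathbb Z,\qquad m\in h(\mathbb Z+\tfrac12),\qquad EZ^j=0\ \text{ for odd }j<\gamma.\tag{20}$$

In case (a), fix an interior point $(p_0,\mu_1,\mu_2)$ of $\Theta$ with $a\ne0$. The function
$$\zeta(p)=\{p(1-p)(1-2p)\}^{1/3}$$
is strictly concave on $(0,1/2)$, since $\zeta^{(2)}$ has the sign of $3p(1-p)-1$. For $p,p'$ near $p_0$, let $\theta=(p,\mu_1,\mu_2)$, and define $\theta'$ by its weight $p'$ and by
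$$b=a\,\zeta(p)/\zeta(p'),\qquad m=p'b-pa .$$
Both parameters lie in $\Theta$, and the first and third cumulants of $Z$ vanish. The Jacobian of $(p,p')\mapsto(b/a,m/a)$ is
$$\zeta(p)\,\{\zeta^{(1)}(p)-\zeta^{(1)}(p')\}/\zeta(p')^2,$$
which is nonzero for $p\ne p'$. The image of this map therefore contains an open set, and hence a point $(i/N,(j+1/2)/N)$ with integers $i,j$ and $N\ge1$. Take $h=|a|/N$.

In case (b), write $\lambda=i/(2N)$ with $i$ odd. For small $h$, choose $(\mu_1,\mu_2)$ within $h$ of a fixed interior point of $\mathcal X$, with $a\in h\mathbb Z$. Then take $b=a+Nh$ and $m=\lambda Nh=ih/2$.

*Step* 2: *the densities.* Constants may now depend on $\theta$, $\theta'$ and $h$. Let $\phi_W(x)=\{\pi W\cosh(x/W)\}^{-1}$. This density satisfies
$$|\phi_W^{(j)}|\le C_jW^{-j}\phi_W,\qquad\phi_W(x+y)\le e^{|y|/W}\phi_W(x).\tag{21}$$
The functions
$$u=\tfrac12(A_{\theta'}+\check A_{\theta'})\phi_W,\qquad u'=\tfrac12(A_\theta+\check A_\theta)\phi_W$$
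are even, and both equal $\phi_W(1+O(1/W))$ uniformly on $\mathbb R$. By (20), (21) and Taylor's formula,
$$A_\theta u-A_{\theta'}u'=-\tfrac12R_Z\phi_W=O(W^{-\gamma})\,\phi_W.\tag{22}$$

Let $\chi\ge0$ be smooth, even and $h$-periodic, with mean value $1$. The function $\chi'=\chi(\cdot+h/2)$ has the same properties. Put
$$f_W=\chi u/z,\qquad f'_W=\chi'u'/z',$$
where $z,z'$ are the normalizing constants. By (21), both constants are $1+O(1/W)$, uniformly in $\chi$. The lattice conditions in (20) give
$$zA_\theta f_W=(\tau_{\mu_2}\chi)\,A_\theta u,\qquad z'A_{\theta'}f'_W=(\tau_{\mu_2}\chi)\,A_{\theta'}u'.$$
By (22), these two functions agree up to a factor $1+O(W^{-\gamma})$. Integrating gives $z/z'=1+O(W^{-\gamma})$. Hence (3) holds, with $C$ independent of $\chi$.

Now take $\chi(x)=1+\rho\cos(2\pi x/h)$, with $0<\rho<1$ fixed. Both densities are positive and satisfy
$$|f^{(j)}|\le C_j\phi_W,\qquad|f^{(1)}|\le C(\rho+1/W)\phi_W .$$
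This proves the assertion about $L^2$. It also shows that $F_W,F'_W\in\mathcal F_L$ when $\rho$ is small and $W$ is large. On $[0,h/4]$,
$$f_W(x)-f'_W(x)=\frac{2\rho}{\pi W}\cos\frac{2\pi x}h+O(W^{-2}).$$
Both c.d.f.'s equal $1/2$ at zero, so $F_W(h/4)-F'_W(h/4)=\rho h/(\pi^2W)+O(W^{-2})$. □

5.4. *Proofs of Theorems* 3.1–3.3.

PROOF OF THEOREM 3.1. Using quantiles, every $F\in\mathcal F$ can be approximated within $1/n$ by a member of $\mathcal D_n$. Therefore
$$\|A_{\hat\theta_n}\hat F_n-G\|\le2\|\hat G_n-G\|+2/n.\tag{23}$$
Combine this with (2) and the inequality $P(\|\hat G_n-G\|>x)\le2e^{-2nx^2}$ of [10]. This proves (i) when $dt^\gamma\ge4C/n$. For smaller $t$, the asserted bound exceeds $1$ if $c$ is small enough.

For (ii), return to Section 5.2 with one of the two pairs equal to the true one, and let constants depend on that pair and on $d$. The value of $Q$ at the true distance between the locations is bounded below. For small $\varepsilon$ this excludes the case $|m|\ge4|a|$, and (15) gives $\Gamma=O(\varepsilon)$.

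In case (A) we would have $p=O(\varepsilon)$ and, by (19), $p'Q(b)^3=O(\varepsilon)$. This is impossible whichever pair is the true one. So (B) holds, and together with $|EZ|\le\Gamma$ it gives $|\theta-\theta'|=O(\varepsilon)$. If the true c.d.f. $F$ is Lipschitz, then
$$2d\,\|F-F'\|\le\varepsilon+\|(A_\theta-A_{\theta'})F\|=O(\varepsilon).$$
We conclude by (23). □

PROOF OF THEOREM 3.2. Inequality (23) is deterministic, and under contamination $E\|\hat G_n-G\|\le Cn^{-1/2}+\alpha$. The upper bound follows from (2) and Jensen's inequality. This is the usual robustness of minimum distance estimators [5].

For the lower bound, use Theorem 2.2(a). By (3), the chi-square divergence between the two mixture densities $g$ and $g'$ is at most $C^2W^{-10}$. Take $W=Kn^{1/10}$ with $K$ large. The laws of the two samples are then at total variation distance at most $1/2$. Le Cam's two-point bound ([12], Chapter 2) gives a risk of at least $cn^{-1/10}$.

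If $\alpha>0$, take instead $W=K\alpha^{-1/5}$, so that $(1-\alpha)\max(g,g')$ has mass at most $1$. Any density that dominates this function is an $\alpha$-contamination of both mixtures. The risk is therefore at least $c\alpha^{1/5}$. □

PROOF OF THEOREM 3.3. Let $K$ be a smooth compactly supported kernel with integral $1$ and vanishing moments of orders $1,\dots,l$. Put $K_\eta=\eta^{-1}K(\cdot/\eta)$. Integration by parts gives
$$\|K_\eta*d\hat F_n-f\|\le C\{\eta^{-1}\|\hat F_n-F\|+L\eta^\beta\}.$$
The choice $\eta=n^{-1/(10\beta+10)}$ proves the upper bound.

For the lower bound, let $K_0$ be a smooth even density supported in $[-1,1]$, with $K_0(0)>0$. In Step 2 of Section 5.3 take
$$\chi(x)=\frac h\eta\sum_{j\in\mathbb Z}K_0\Big(\frac{x-jh}\eta\Big),\qquad\eta<\min(1,h/4).$$
The derivatives of order $j$ of both densities are $O(W^{-1}\eta^{-1-j})$, so their Hölder constants are $O(W^{-1}\eta^{-1-\beta})$. They belong to $\Sigma(\beta,L)$ if $\eta=CW^{-1/(\beta+1)}$ with $C$ large. Moreover, $f_W(0)\asymp W^{-\beta/(\beta+1)}$ and $f'_W(0)=0$. Since (3) still holds, the two-point bound with $W\asymp n^{1/10}$ completes the proof. □

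5.5. *Proof of Theorem* 3.4. Part (i) follows from Theorem 3.1. Part (ii) follows from Theorem 2.2(b) and the two-point bound with $W\asymp n^{1/6}$. We prove (iii). Let $p=\lambda$ be irrational; constants may depend on $p$.

*Step* 1: *a stronger distance.* For a difference $\Delta$ of two c.d.f.'s, put
$$\|\Delta\|_*=\sup_{J\ge1}J^{-2/3}\sup_{s_1<t_1\le\dots\le s_J<t_J}\ \sum_{i=1}^J|\Delta(t_i)-\Delta(s_i)| .$$
This is a weak form of the $3$-variation norm; see Dudley [6]. It dominates $\|\Delta\|$ and is invariant under translations, dilations and reflection.

Unions of at most $J$ intervals form a Vapnik–Chervonenkis class of dimension $2J$. The expected supremum of the empirical deviation over this class is at most $C\sqrt{J/n}$ ([14], Sections 2.6 and 2.14). Summing over dyadic $J$ gives $E\|\hat G_n-G\|_*=O(n^{-1/2})$. Also, $\|\Delta\|\le1/n$ implies $\|\Delta\|_*\le2n^{-2/3}$. The estimator of Section 3.1, computed with $\|\cdot\|_*$ and the known weight, therefore satisfies
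$$E\|A_{\hat\theta_n}\hat F_n-G\|_*=O(n^{-1/2}).$$

Now put $\varepsilon=\|A_\theta F-A_{\theta'}F'\|_*$, where both weights equal $p$. It suffices to prove that $D=o(\varepsilon^{1/3})$ uniformly as $\varepsilon\to0$. Indeed, we then have $D\le\rho\varepsilon^{1/3}+C_\rho\varepsilon$ for every $\rho>0$, and we can take expectations.

Suppose instead that, along a sequence, $\varepsilon=W^{-3}\to0$ and $WD\ge c>0$. The bounds of Section 5.2 remain valid for this larger $\varepsilon$. We may therefore assume (14), with $\mu_2'=0$ and $(b,m)\to(b_0,m_0)$.

If $b_0=1$, then (17) and (8) with $T=\rho W$ give $\limsup WD\le C\rho^2$ for every $\rho>0$, a contradiction. So $b_0<1$. The third cumulant $vw(1-b^3)$ then stays away from zero, and (15) with $k=1$ gives
$$Q(1)=O(1/W).\tag{24}$$
If $\lim EZ\ne0$, then $s=E\sigma_Z$ satisfies (4) with $k=0$ and bounded $K$. Lemma 5.1 would give $Q(1)=O(\varepsilon)$, hence $D=O(\varepsilon)$ by (14). Thus $EZ\to0$, that is, $m_0=p(b_0-1)$.

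*Step* 2: *absence of triple zeros.* The entire functions $S_W(t)=E\sin(tZ)$ converge locally uniformly to a limit $S$. For real $t$, put
$$\Phi(t)=\arg(q+pe^{it})-pt,\qquad y(t)=|q+pe^{it}|^{-2}-1\ge0,$$
where the argument lies in $(-\pi/2,\pi/2)$. Then $S(t)$ is a smooth positive function times $\sin\{\Phi(t)-\Phi(b_0t)\}$. Differentiation gives
$$\Phi^{(1)}=-wy/2,\qquad(y^{(1)})^2=y(4v-w^2y)(1+y)^2 .$$

Let $t\neq0$ be a real zero of $S$ of order at least three. Then
$$y(t)=b_0\,y(b_0t),\qquad y^{(1)}(t)=b_0^2\,y^{(1)}(b_0t).$$
If $y_0=y(t)>0$, then $0<b_0<1$, and squaring the second equation gives
$$y_0(4v-w^2y_0)(1+y_0)^2=y_0(4vb_0-w^2y_0)(b_0+y_0)^2\ge0.$$
This is impossible, since the left side is strictly larger. Hence $y(t)=b_0y(b_0t)=0$, so $t$ and $b_0t$ lie in $2\pi\mathbb Z$. But then $\Phi(t)-\Phi(b_0t)=-p(1-b_0)t$, which is not in $\pi\mathbb Z$ because $p$ is irrational. So every nonzero real zero of $S$ has order at most two.

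*Step* 3: *a differential inequality.* Put $[u]_J=\sup_xJ^{-1}\int_x^{x+J}|u|$. Let $\mathcal P=\prod_{l\le j}(\partial-i\omega_l)$, where $j\in\{1,2\}$ and $\omega_l\in\mathbb C$. For $u$ bounded together with its derivatives, we claim that
$$\|u\|\le C\{[u]_J+J^j[\mathcal Pu]_J\},\tag{25}$$
with $C$ absolute. By scaling we may take $J=1$.

For $j=1$, use
$$u(x)=e^{i\omega_1(x-y)}u(y)+\int_y^xe^{i\omega_1(x-z)}\mathcal Pu(z)\,dz .$$
Average over $y$ in the unit interval adjacent to $x$ on which the exponentials have modulus at most $1$.

Let $j=2$. If, say, $|\operatorname{Im}\omega_1|\ge1$, the bounded function $(\partial-i\omega_2)u$ is the convolution of $\mathcal Pu$ with a one-sided exponential of $L^1$ norm at most $1$. The case $j=1$ then applies.

Otherwise both imaginary parts are less than $1$ in modulus. On any unit interval $I$, variation of constants gives $u=u_0+O([\mathcal Pu]_1)$ with $\mathcal Pu_0=0$. The Turán–Nazarov inequality [11] for sums of two exponentials states that
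$$\sup_I|u_0|\le Ce^{\max_l|\operatorname{Im}\omega_l|}\,|\mathcal E|^{-1}\sup_{\mathcal E}|u_0|$$
for every $\mathcal E\subset I$ of positive measure. It extends to a double root by continuity. The set $\mathcal E=\{x\in I:|u_0(x)|\le2\int_I|u_0|\}$ has measure at least $1/2$, and (25) follows.

*Step* 4: *no oscillation survives.* Fix a real $\omega\ne0$. By Step 2 and Hurwitz's theorem, on a small disc around $\omega$ we have
$$S_W(t)=\Psi_W(t)\prod_{l\le j}(t-\omega_l),\qquad j\le2,$$
where the $\omega_l$ depend on $W$ and $\Psi_W$ converges uniformly to an analytic function without zeros.

Let $\psi$ have a smooth Fourier transform, compactly supported in the real diameter of this disc, and put $u=W\psi*dF$. Then $[u]_J\le W\|\psi\|_1/J$. The operator $R_Z$ has symbol $2iS_W$, so division by $\Psi_W$ gives
$$\mathcal Pu=W\psi_W*d\Delta,\qquad\Delta=R_ZF,$$
with $(\psi_W)$ bounded in the Schwartz space. By (12), $\|\Delta\|_*\le2W^{-3}$.

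Let $J$ be an integer. For $|y|\le1$, the increments of $\Delta$ between $x+l$ and $x+l-y$, $1\le l\le J$, are taken over nonoverlapping intervals. Integrating over $x$ in a unit interval, and subdividing larger shifts, we get for all $y$
$$[\tau_y\Delta-\Delta]_J\le(1+|y|)J^{-1/3}\|\Delta\|_* .$$
Since $\psi_W*d\Delta=\int\psi_W^{(1)}(y)(\tau_y\Delta-\Delta)\,dy$, it follows that $[\mathcal Pu]_J=O(W^{-2}J^{-1/3})$.

If $j\geq1$, then (25) with $J=\lceil W^{9/8}\rceil$ gives $\|u\|=O(W^{-1/8})$. If $j=0$, then directly $\|u\|=O(W\|\Delta\|)=O(W^{-2})$. In every case $W\|\psi*dF\|\to0$, and the same holds for $F'$.

*Step* 5: *the contradiction.* Choose $x_W$ with $|F(x_W)-F'(x_W)|\ge D/2$. By (24), the measures $W\,dF(x_W+\cdot)$ have uniformly bounded mass on unit intervals, so a subsequence converges vaguely. By Step 4, the Fourier transform of the limit is supported at $0$. The limit thus has a polynomial density, which is a constant $\ell$ because of the mass bound. Hence
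$$W\{F(x_W+x)-F(x_W)\}\to\ell x$$
locally uniformly in $x$. The same holds for $F'$, with a constant $\ell'$. Consequently,
$$W(A_\theta F-A_{\theta'}F')(x_W+x)=W(F-F')(x_W)+\ell(x-EY)-\ell'(x-EY')+o(1).$$
The left side is $O(W^{-2})$. Comparing $x=0$ with $x=1$ gives $\ell=\ell'$. Since $EY-EY'=EZ\to0$, we obtain $WD\to0$, which is the desired contradiction. □
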